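# The critical window of forward improvement iteration for optimal stopping of random walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how the look-ahead window of Christensen, Irle and Lemburg (2021) affects the worst-case number of steps of forward improvement iteration for two classes of Markov chains. Let $H$ be the effective horizon and $w$ the window. For finite reversible chains with $d$-dimensional volume growth and a Poincaré inequality, the number of steps is $\sqrt{H/\min(w,H,H^{2/d})}$. For finite-range random walks on $\mathbb Z^d$ with non-zero drift and constant discounting, it is $H/\min(w,H^{2/(d+1)})$. The upper bounds hold for all bounded pay-offs, with polylogarithmic dependence on the accuracy. The lower bounds hold at inverse polynomial accuracy, for constant discounting and state spaces of diameter at least $\sqrt H$. Windows that vary from step to step are covered as well.

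## 1 Introduction

Let $Z$ be a Markov chain with pay-off $g$ and discount function $\alpha$. The value
$$v(z)=\sup_\tau E_z\Big[\Big(\prod_{i=0}^{\tau-1}\alpha(Z_i)\Big)g(Z_\tau)\Big]$$
can be computed by the forward improvement iteration of Irle (2006), which shrinks a candidate $B$ for the stopping set. Christensen, Irle and Lemburg (2021) added a window $w$ to this method. A state is discarded if, for some $l\le w$, it pays to wait $l$ periods and then stop on entering $B$. They proved convergence for every sequence of windows. For a random walk on a planar grid they observed that a well-chosen window shortens the computation. This leaves open how large the gain is, whether it occurs for every pay-off, and how the window should be chosen.

We answer these questions for two classes of chains. The first consists of *diffusive* chains of dimension $d$, such as symmetric walks on a grid. The second consists of random walks on $\mathbb Z^d$ with drift. In both cases there is a critical window $w^*$ beyond which looking further ahead does not help in the worst case. For $\alpha\equiv1-1/H$ and a constant window, the worst-case number of iterations is as follows.

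| chain | $w^*$ | iterations for $w\le w^*$ | iterations for $w\ge w^*$ |
|---|---|---|---|
| diffusive, $d\le2$ | $H$ | $\sqrt{H/w}$ | $1$ |
| diffusive, $d>2$ | $H^{2/d}$ | $\sqrt{H/w}$ | $H^{1/2-1/d}$ |
| with drift | $H^{2/(d+1)}$ | $H/w$ | $H^{(d-1)/(d+1)}$ |

Logarithmic factors are omitted. The lower bounds refer to inverse polynomial accuracy and, in the diffusive case, to diameter at least $\sqrt H$.

Thus, for a symmetric walk on a planar grid, long windows reduce the number of iterations from order $\sqrt H$ to a polylogarithmic number, however irregular the pay-off is. In dimension three there is a pay-off that needs about $H^{1/6}$ iterations for every choice of windows.

The critical window is the time in which the chain spreads over $H$ states, capped at $H$. The reason is that a set of stopping states of density $1/H$ is missed by a typical trajectory. A longer look-ahead averages over these states, and this can hide the benefit of continuing.

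### 1.1 Some related literature

With window one, the method is the policy iteration of Howard (1960), applied to stopping. Miclo and Villeneuve (2021) study it in continuous time, and Le (2026) extends it to games. A window for finite-horizon problems appears in Kolodko and Schoenmakers (2006).

The standard bounds on the number of iterations do not involve the window. One is the number of states, whose order is attained for window one (Reisinger and Witte, 2012). The other is $O(H\log(1/\varepsilon))$ for accuracy $\varepsilon$; see Scherrer (2016). Efroni et al. (2018) obtain the contraction factor $\alpha^w$ for an improvement step that solves a full $w$-period control problem. The step considered here tests only deterministic delays, and our lower bounds show that it has no such contraction property. We know of no published bound that quantifies the effect of its window.

Several ideas in the proofs come from other areas. Splitting a non-negative function over scales by local minima is a device from multilevel methods for obstacle problems, where dimension two is also critical; see Tai (2003) and Badea (2006). Summing over iterations and using orthogonality to gain a square root follows the analysis of conjugate gradient type methods in Nemirovsky and Yudin (1983). The new step that makes these ideas applicable is Proposition 3.3.

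For walks with drift we use a version of the walk on spheres of Muller (1956). Binder and Braverman (2012) showed that sparse sets of points slow that algorithm down above dimension two. Our slow pay-offs use the same geometric obstruction.

### 1.2 Structure of the paper

Section 2 states the two theorems. Section 3 examines what an improvement step achieves. The upper bounds are proved in Sections 4 and 5, and the lower bounds in Section 6. Section 7 derives the best window for a given cost of solving linear equations. Three estimates that concern only the underlying chain are proved in the appendix.

## 2 Setting and main results

Let $Z$ have countable state space $S$ and transition matrix $\Pi$. Let $g:S\to[-1,1]$ and $\alpha:S\to[\frac12,1]$, and put $\Psi_{x,y}=\alpha(x)\Pi_{x,y}$. In both classes of chains below, $\Psi^t1\to0$ uniformly. The pay-offs $X_t=\big(\prod_{i<t}\alpha(Z_i)\big)g(Z_t)$ therefore tend to $X_\infty=0$ almost surely.

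Write $\tau_l(B)=\inf\{t\ge l:Z_t\in B\}$. Stopping is permitted in a given set $B^0\subseteq S$, and $v$ denotes the corresponding value. For a window function $\kappa:\mathbb N\to\mathbb N$, the algorithm is
$$h_k(z)=E_zX_{\tau_0(B^k)},\qquad B^{k+1}=\{z\in B^k:\ g(z)\ge\Psi^lh_k(z)\text{ for }1\le l\le\kappa(k+1)\}.$$
Here $\Psi^lh_k(z)=E_zX_{\tau_l(B^k)}$ by the Markov property.

By Theorem 2.2 of Christensen, Irle and Lemburg (2021), the rule $\tau_0(F)$ with $F=\bigcap_kB^k$ is optimal. We study the error
$$e_k=v-h_k,\qquad 0\le e_k\le2.$$
A bound $\|e_k\|_\infty\le\varepsilon$ also says that every state with $v-g>\varepsilon$ has been discarded.

A chain with $n=|S|<\infty$ is called **diffusive of dimension $d\ge1$** with constant $\Gamma$ if there are weights $\pi:S\to[1,\Gamma]$ and an integer-valued metric on $S$, of diameter $N\ge2$, with the following three properties. We write $U(x,\rho)$ for the closed balls and
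$$\mathcal E_0(u)=\tfrac12\sum_{x,y}\pi(x)\Pi_{x,y}(u(x)-u(y))^2 .$$

* **(D1)** $\pi(x)\Pi_{x,y}=\pi(y)\Pi_{y,x}$, and $\Pi_{x,y}=0$ if $\operatorname{dist}(x,y)>1$.
* **(D2)** $\Gamma^{-1}\rho^d\le|U(x,\rho)|\le\Gamma\rho^d$ for all $x$ and $1\le\rho\le N$.
* **(D3)** $\sum_x\sum_{y\in U(x,\rho)}(u(x)-u(y))^2\le\Gamma\rho^{d+2}\mathcal E_0(u)$ for all $u$ and $\rho\ge1$.

The upper bound in (D2) then holds for all $\rho\ge1$, and $n\le\Gamma N^d$.

**Example 2.1.** Give $S=\{0,\dots,N\}^d$ the maximum metric. Suppose that (D1) holds with bounded weights, and that transition probabilities between nearest neighbours are bounded below. Then the chain is diffusive of dimension $d$, with a constant independent of $N$.

Indeed, (D2) is clear. For (D3), join $x$ to $y$ by changing one coordinate after another and apply the Cauchy–Schwarz inequality. Each path has at most $d\rho$ edges, and each edge lies on $O(\rho^{d+1})$ paths. The example includes the driftless case of the reflected walk considered by Christensen, Irle and Lemburg.

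**Theorem 2.2.** *Let $Z$ be diffusive of dimension $d$, and let $\Psi$ have spectral radius $1-1/H<1$. Put*
$$w^*=\min(H,H^{2/d}),\qquad \Sigma_k=\sum_{i=1}^k\sqrt{\kappa(i)\wedge w^*}.$$
*There is a constant $C$, depending only on $d$ and $\Gamma$, such that the following holds.*

*(a) For all $g$, $B^0$, $\kappa$ and $0<\varepsilon\le\frac12$,*
$$\Sigma_k\ge C\sqrt H\,\log^C(NH/\varepsilon)\quad\Longrightarrow\quad\|e_k\|_\infty\le\varepsilon .$$

*(b) Let $\alpha\equiv1-1/H$, $H\le N^2$ and $B^0=S$. There is a pay-off $g:S\to[0,1]$ such that, for all $\kappa$ and $k\ge1$,*
$$\Sigma_k\le\frac{\sqrt H}{C\log^C(2N)}\quad\Longrightarrow\quad\|e_k\|_\infty\ge\frac1{512\,nH}.$$

Note that $H\ge2$, and that $H\le1/(1-\max\alpha)$.

By a **walk with drift** we mean a random walk on $\mathbb Z^d$ whose step distribution has mean $\mu\ne0$ and a finite support that generates the group $\mathbb Z^d$.

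**Theorem 2.3.** *Let $Z$ be a walk with drift, and let $\alpha\equiv1-1/H$ with $H\ge2$. Put*
$$w^*=H^{2/(d+1)},\qquad\Sigma_k=\sum_{i=1}^k(\kappa(i)\wedge w^*).$$
*There is a constant $C$, depending only on the step distribution, such that the following holds.*

*(a) For all $g$, $B^0$, $\kappa$ and $0<\varepsilon\le\frac12$,*
$$\Sigma_k\ge CH\log^C(H/\varepsilon)\quad\Longrightarrow\quad\|e_k\|_\infty\le\varepsilon .$$

*(b) Let $B^0=S$. There is a pay-off $g:S\to[0,1]$ such that, for all $\kappa$ and $k\ge1$,*
$$\Sigma_k\le\frac H{C\log H}\quad\Longrightarrow\quad\|e_k\|_\infty\ge\frac1{CH^{d+1}}.$$

**Remark 2.4.** The slow pay-offs do not depend on $\kappa$. The lower bounds therefore also apply to windows chosen adaptively.

The steps $(1,0)$ and $(1,1)$ describe the binomial tree with time-dependent pay-offs. Its critical window is $H^{2/3}$, and about $H^{1/3}$ iterations remain necessary with unlimited look-ahead.

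From now on, $c$ and $C$ denote positive constants with the dependence stated in the relevant theorem. We have not optimized the logarithmic factors.

## 3 One-step improvement

Put $L=I-\Psi$ and $r_k=\Psi h_k-h_k$. Conditioning on the first step gives
$$h_k=g\text{ on }B^k,\qquad Lh_k=0\text{ off }B^k,\qquad v=g\text{ on }F,\qquad Lv=0\text{ off }F.\tag{3.1}$$
The first lemma is proved like the maximal ergodic theorem in Garsia (1965).

**Lemma 3.1.** *We have $h_{k+1}\ge\Psi^lh_k$ for $0\le l\le\kappa(k+1)$.*

*Proof.* Let $u$ be the maximum of these functions. On $B^{k+1}$ we have $u=g=h_{k+1}$. Elsewhere the maximum is attained at some $l\ge1$, by (3.1) off $B^k$ and by the removal rule on $B^k\setminus B^{k+1}$. Hence $u\le\Psi u$ off $B^{k+1}$. It follows that $(u-h_{k+1})^+\le\Psi(u-h_{k+1})^+$ on $S$. Iterate this inequality and use $\Psi^t1\to0$. ∎

For the rest of this section assume that the chain is diffusive. We use
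$$\langle u,f\rangle=\sum_x\frac{\pi(x)}{\alpha(x)}u(x)f(x),\qquad\|u\|^2=\langle u,u\rangle,\qquad\mathcal E(u)=\langle u,Lu\rangle .$$
The weights lie in $[1,2\Gamma]$. The matrix $L$ is self-adjoint with spectrum in $[1/H,2]$, and $\mathcal E(u)-\mathcal E_0(u)=\sum_x\pi(x)(\alpha(x)^{-1}-1)u(x)^2$. Thus
$$\mathcal E_0(u)\le\mathcal E(u)\le2\|u\|^2,\qquad\|u\|_\infty^2\le\|u\|^2\le H\mathcal E(u).\tag{3.2}$$

**Lemma 3.2.** *For $i\le k$,*
$$\mathcal E(e_i)=\mathcal E(e_k)+\mathcal E(h_k-h_i),\qquad\langle r_i,e_k\rangle=\mathcal E(e_k).$$

*Proof.* By (3.1), $e_i-e_k=h_k-h_i$ vanishes on $B^k$, while $Le_k$ vanishes off $B^k$. So $\langle e_i-e_k,Le_k\rangle=0$, which gives the first identity. Similarly $\langle Lv,e_k\rangle=0$, because $e_k$ vanishes on $F$. Since $r_i=Le_i-Lv$, we obtain $\langle r_i,e_k\rangle=\langle e_i,Le_k\rangle=\mathcal E(e_k)$. ∎

For $0<\theta\le1$ let $L_\theta=I-(1-\theta)\Psi=\theta I+(1-\theta)L$. Summation by parts shows that
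$$u_{i,\theta}:=L_\theta^{-1}r_i=\sum_{l\ge1}\theta(1-\theta)^{l-1}(\Psi^lh_i-h_i).\tag{3.3}$$
This is the gain from looking ahead by a geometrically distributed time. In particular $|u_{i,\theta}|\le2$.

The next result bounds the sum of these gains, however many iterations it contains.

**Proposition 3.3.** *Let $\delta>0$, and let $\mathcal I$ be a finite set of indices $i\ge a$ with $2(1-\theta)^{\kappa(i+1)}\le\delta$. Then*
$$\theta\,\Big\|\sum_{i\in\mathcal I}(u_{i,\theta}-\delta)^+\Big\|^2\le2\,\mathcal E(e_a).$$

*Proof.* Write $\varphi_i=(u_{i,\theta}-\delta)^+$ for $i\in\mathcal I$. On $B^{i+1}$, the terms of (3.3) with $l\le\kappa(i+1)$ are non-positive, and the others sum to at most $\delta$. Hence
$$\varphi_i=0\quad\text{on }B^{i+1}.\tag{3.4}$$
We also have the discrete Kato inequality
$$L_\theta\varphi_i\le r_i\,1_{\{\varphi_i>0\}}.\tag{3.5}$$
Where $\varphi_i=0$, its left side is clearly non-positive. Where $\varphi_i>0$, use $\varphi_i\ge u_{i,\theta}-\delta$ on $S$ and $L_\theta1\ge0$ to get $L_\theta\varphi_i\le L_\theta(u_{i,\theta}-\delta)\le r_i$.

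Let $i<k$ belong to $\mathcal I$. By (3.4), $\varphi_i$ vanishes on $B^k$, and $r_k$ vanishes off $B^k$. So (3.5) for the index $k$ yields
$$\langle\varphi_i,L_\theta\varphi_k\rangle\le0.\tag{3.6}$$

Next put $\Delta_i=h_{i+1}-h_i$. Off $B^{i+1}$ we have $r_i=L\Delta_i$. Thus (3.4) and (3.5) give
$$\langle\varphi_i,L_\theta\varphi_i\rangle\le\langle\varphi_i,L\Delta_i\rangle\le\mathcal E(\varphi_i)^{1/2}\mathcal E(\Delta_i)^{1/2}.$$
As quadratic forms, $L\le2I$ implies $L\le2L_\theta$. Therefore $\langle\varphi_i,L_\theta\varphi_i\rangle\le2\mathcal E(\Delta_i)$.

Finally, $L_\theta\ge\theta I$, (3.6) and Lemma 3.2 give
$$\theta\Big\|\sum_{i\in\mathcal I}\varphi_i\Big\|^2\le\sum_{i\in\mathcal I}\langle\varphi_i,L_\theta\varphi_i\rangle\le2\sum_{i\ge a}\mathcal E(\Delta_i)\le2\mathcal E(e_a).\qquad∎$$

## 4 Proof of Theorem 2.2(a)

For a reversible chain, the inequality of Varopoulos (1985) and Carne (1985) states that $\Pi^t_{x,y}\le2\sqrt{\pi(y)/\pi(x)}\exp(-D^2/(2t))$, where $D$ is the least number of transitions leading from $x$ to $y$. By (D1) it implies
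$$P_x(\operatorname{dist}(x,Z_t)>\rho)\le2\sqrt\Gamma\,n\exp(-\rho^2/(2t)),\qquad t\ge1.\tag{4.1}$$

Put $\bar d=\max(d,2)$, so that $w^*=H^{2/\bar d}$. Define
$$\theta_j=4^{-j},\qquad K_j=\theta_jL_{\theta_j}^{-1}=\sum_{t\ge0}\theta_j(1-\theta_j)^t\Psi^t .$$
These matrices are substochastic and self-adjoint, with spectrum in $(0,1]$, and $K_0=I$.

Proposition 3.3 controls only positive parts. We therefore need to represent the error by the kernels $K_j$ with almost non-negative coefficients.

**Lemma 4.1.** *Let $0\le u\le2$, $J\in\mathbb N_0$, $0<\delta<1$ and $b=2\log(4\sqrt\Gamma n/\delta)$. There are functions $f_0,\dots,f_J$ with values in $[-2\delta,2]$ such that*
$$u=\sum_{j=0}^JK_jf_j,\qquad\sum_{j=0}^J2^{-j}\|f_j\|\le A\,\mathcal E(u)^{1/2},$$
*where*
$$A=2^{-J}\sqrt H+CJ\log(2^{J+1}b)\,b^{\bar d/2}\,2^{J(\bar d/2-1)} .$$

*Proof.* Let $\beta_j=(1-\theta_j)/(4-\theta_j)\in[0,1]$ and $Q_j=\beta_jI+(1-\beta_j)K_{j+1}$. Comparing coefficients gives
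$$L_{\theta_j}=4\beta_jL_{\theta_{j+1}}+\theta_j(1-\beta_j)I .$$
Multiplication by $\theta_j^{-1}K_jK_{j+1}$ turns this into $K_{j+1}=K_jQ_j$.

Put $\rho_j=(2^j-1)b$ and $m_j(x)=\min_{U(x,\rho_j)}u$, so that $m_0=u$. Define
$$f_j=m_j-Q_jm_{j+1}\quad(j<J),\qquad f_J=m_J .$$
The sum $\sum_jK_jf_j$ telescopes to $u$. Clearly $f_j\le2$ for all $j$, and $f_J\ge0$.

*Lower bound on $f_j$.* Let $j<J$. If $\operatorname{dist}(x,y)\le2^jb$, then $U(y,\rho_{j+1})\supseteq U(x,\rho_j)$, so $m_{j+1}(y)\le m_j(x)$. By (4.1) and $\theta t/2+\rho^2/(2t)\ge\rho\sqrt\theta$, the mass that row $x$ of $K_{j+1}$ puts on the remaining $y$ is at most
$$2\sqrt\Gamma\,n\exp(-b/2)\sum_{t\ge1}\theta_{j+1}\exp(-\theta_{j+1}t/2)\le\delta .$$
Since $Q_j$ is substochastic, $Q_jm_{j+1}\le m_j+2\delta$.

*Norm of $f_j$.* For $j<J$ write
$$f_j=(m_j-u)+Q_j(u-m_{j+1})+(I-Q_j)u .$$
An eigenvalue $\lambda$ of $L$ gives an eigenvalue of $I-Q_j$ between $0$ and $\min(1,\lambda/\theta_{j+1})$. The last term therefore has norm at most $2^{j+1}\mathcal E(u)^{1/2}$.

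Each of the first two terms has norm at most $\|u-m_{j+1}\|$. By Lemma A.1, this is at most $C\log(2\rho_{j+1})\rho_{j+1}^{\bar d/2}\mathcal E(u)^{1/2}$.

Finally, $\|f_J\|\le\|u\|\le\sqrt H\,\mathcal E(u)^{1/2}$. Summing these bounds proves the lemma. ∎

*Proof of Theorem 2.2(a).* Put $\ell=\log(NH/\varepsilon)$ and $\delta=\varepsilon^2/(64\Gamma nH)$.

(1) Fix an integer $1\le w\le w^*$, and call an index $i$ *long* if $\kappa(i+1)\ge w$. Let $J$ be the largest integer with $4^J\le\max(1,w/\log(2/\delta))$. Then $2(1-\theta_j)^w\le\delta$ for $0\le j\le J$. So Proposition 3.3 applies to long indices and to each $\theta_j$.

Moreover, $2^{-J}\le C\sqrt{\ell/w}$ and $2^{J(\bar d/2-1)}\le w^{\bar d/4-1/2}\le\sqrt{H/w}$. The constant of Lemma 4.1 thus satisfies
$$A\le C\ell^{2+\bar d/2}\sqrt{H/w}.$$

(2) Suppose that $\{a,\dots,k-1\}$ contains a set $\mathcal I$ of $M=\lceil3A\rceil$ long indices. Apply Lemma 4.1 to $u=e_k$. By Lemma 3.2,
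$$M\mathcal E(e_k)=\sum_{i\in\mathcal I}\langle r_i,e_k\rangle=\sum_{j=0}^J\theta_j\sum_{i\in\mathcal I}\langle u_{i,\theta_j},f_j\rangle .$$
Since $|u_{i,\theta_j}|\le2$ and $-2\delta\le f_j\le2$, we have pointwise
$$u_{i,\theta_j}f_j\le(u_{i,\theta_j}-\delta)^+f_j^++6\delta .$$
The Cauchy–Schwarz inequality and Proposition 3.3 now give
$$M\mathcal E(e_k)\le\sqrt{2\mathcal E(e_a)}\sum_{j=0}^J2^{-j}\|f_j\|+16\Gamma nM\delta\le\sqrt2A\,\mathcal E(e_a)+16\Gamma nM\delta .$$
In the last step we used $\mathcal E(e_k)\le\mathcal E(e_a)$. Hence
$$\mathcal E(e_k)\le\tfrac12\mathcal E(e_a)+16\Gamma n\delta .$$

(3) We have $\mathcal E(e_0)\le16\Gamma n$. After $q$ such groups of indices, (3.2) therefore gives
$$\|e_k\|_\infty^2\le16\Gamma nH2^{-q}+\varepsilon^2/2 .$$
So $\|e_k\|_\infty\le\varepsilon$ as soon as at least $C\ell^{3+\bar d/2}\sqrt{H/w}$ of the windows $\kappa(1),\dots,\kappa(k)$ are $w$ or longer.

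(4) Sort the numbers $\kappa(i)\wedge w^*$, $i\le k$, into the intervals $[w,2w)$, where $w\le w^*$ is a power of two. There are at most $C\ell$ intervals, so one of them receives at least $\Sigma_k/(C\ell\sqrt w)$ numbers. By (3), the condition $\Sigma_k\ge C\ell^{4+\bar d/2}\sqrt H$ suffices. ∎

In particular, step (3) shows that $C\log^4(NH/\varepsilon)$ iterations suffice when $d\le2$ and all windows are at least $H$.

## 5 Proof of Theorem 2.3(a)

Put $\ell=\log(H/\varepsilon)$ and $\delta=\varepsilon H^{-2d-1}/8$. Let $Y$ be the walk run in continuous time with jump rate one. The exponential maximal inequality, with parameter of order $t^{-1/2}$, provides $1\le b\le C\ell$ such that
$$P_0\Big(\sup_{s\le t}|Z_s-s\mu|>b\sqrt t\Big)\le\delta\qquad\text{for all }t\ge1.\tag{5.1}$$
We choose $b$ so that the same bound holds for $Y$, and for the centred vector of the Poisson processes that count the different steps of $Y$.

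Define the tubes
$$V_t=\{x\in\mathbb Z^d:\ |x-s\mu|\le b\sqrt t\text{ for some }s\in[-t,t]\},\qquad t\ge1 .$$
They are symmetric and increasing, and they satisfy $V_t+V_t\subseteq V_{4t}$ and $|V_t|\le Cb^dt^{(d+1)/2}$.

*Proof of Theorem 2.3(a).* Write $\tau=\tau_0(F)$, and fix a power of two $w\le w^*$.

(1) We let each state look ahead as far as it can without seeing $F$. Let $l(x)$ be the largest power of two $t\le w$ with $x\notin F+V_t$, and put $l(x)=1$ if there is none. For $x\notin F$ we have $P_x(\tau<l(x))\le\delta$. This is trivial if $l(x)=1$ and follows from (5.1) otherwise. Define
$$Qu(x)=E_x\big[\alpha^{l(x)}u(Z_{l(x)});\ \tau>l(x)\big].$$

Suppose that $\kappa(k+1)\ge w$. For $x\notin F$ and $l=l(x)$, the Markov property and Lemma 3.1 give
$$v(x)\le E_x[\alpha^lv(Z_l);\tau\ge l]+\delta,\qquad h_{k+1}(x)\ge E_x[\alpha^lh_k(Z_l);\tau\ge l]-\delta .$$
Since all errors vanish on $F$, it follows that
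$$e_{k+1}\le Qe_k+2\delta\quad\text{on }S.\tag{5.2}$$

(2) We bound $G=\sum_{j\ge0}Q^j1$. With $t$ running over the powers of two, put
$$f=\frac1w+\sum_{t<w}\frac1t\,1_{F+V_{8t}} .$$
We claim that
$$E_x\sum_{s<l(x)\wedge\tau}\alpha^sf(Z_s)\ge\tfrac18\qquad\text{for }x\notin F.\tag{5.3}$$
Let $t=l(x)$. Either $t=w$ or $x\in F+V_{2t}$, and in both cases $f\ge1/t$ on $x+V_t$. This proves (5.3) if $t=1$. If $t\ge2$, then with probability at least $\frac12$ the walk stays in $x+V_t$, and hence outside $F$, up to time $t$. As $\alpha^s\ge\frac14$ for $s\le H$, (5.3) follows.

Let $\sigma_0=0$ and $\sigma_{j+1}=\sigma_j+l(Z_{\sigma_j})$. For $z\notin F$ we have $Q^j1(z)=E_z[\alpha^{\sigma_j};\sigma_j<\tau]$. Apply (5.3) at the times $\sigma_j$, and then Lemma A.3:
$$G(z)\le8E_z\sum_{s<\tau}\alpha^sf(Z_s)\le\frac{8H}w+Cb^{3d+2}\sum_{t<w}t^{(d-1)/2}\le C\ell^{3d+3}\frac Hw .$$
The last step uses $w^{(d+1)/2}\le H$. On $F$ we have $G=1$.

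(3) The sequence $Q^j1$ decreases, so $Q^M1\le\frac12$ for $M=\lceil2\|G\|_\infty\rceil$. Also $G\le H$, because $Q1\le\alpha$. By Lemma 3.1 the error never increases.

Hence, by (5.2), any stretch of iterations containing $M$ windows of length at least $w$ reduces an error bound $\eta$ to $\eta/2+2\delta H\le\eta/2+\varepsilon/4$. In total, $C\ell^{3d+4}H/w$ such windows give $\|e_k\|_\infty\le\varepsilon$. Sorting the windows as in step (4) of Section 4 shows that $\Sigma_k\ge C\ell^{3d+5}H$ suffices. ∎

## 6 Proof of the lower bounds

Both lower bounds come from one construction. Let $S$ carry a metric with finite balls. Let $B^0=S$ and $\alpha\equiv1-1/H$ with $H\ge2$.

**Proposition 6.1.** *Let $U=U(z,\rho)$ be a ball, let $1\le t_0,t_1\le H$ be integers, let $0<\gamma\le1$, and let $R\ge0$ be non-decreasing. Assume the following.*

*(i) Started at $z$, the chain leaves $U$ by time $t_1$ with probability at least $\frac34$.*

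*(ii) $P_x(\operatorname{dist}(x,Z_l)>R(l))\le1/(16H)$ for $x\in U$ and $1\le l\le t_0$.*

*(iii) For $x\in U$, the set $A_x=\{y:\sum_{t=0}^{t_0}\Pi^t_{x,y}\ge\gamma\}$ has at least $16t_1\log(8|U|)$ elements.*

*Then there is a pay-off $g:S\to[0,1]$ such that, for all $\kappa$ and $k$,*
$$\sum_{i=1}^kR(\kappa(i)\wedge t_0)\le\rho\quad\Longrightarrow\quad e_k(z)\ge\frac\gamma{256H}.$$
*Without (iii), the same holds under the restriction $\kappa(1),\dots,\kappa(k)\le t_0$.*

*Proof.* (1) Put each state into a random set $W$ with probability $1/(16t_1)$, independently of the other states and of the chain. By (iii), $W$ meets all the sets $A_x$, $x\in U$, with probability at least $\frac78$. It meets $\{Z_0,\dots,Z_{t_1}\}$ with probability at most $\frac18$. By (i) and averaging, we can fix a set $W$ that meets all these $A_x$ and satisfies
$$P_z(Z\text{ leaves }U\text{ by time }t_1\text{ and avoids }W\text{ up to time }t_1)\ge\tfrac12.\tag{6.1}$$
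If (iii) is not assumed, take $W=\emptyset$.

(2) Define
$$\eta=\frac\gamma{16H},\qquad q=\frac{1_W}{4H}+\frac\eta{16H},\qquad g_0=\sum_{t\ge0}\Psi^tq,\qquad g=g_0+\eta1_{S\setminus U}.$$
Then $0\le g\le1$. Every stopping rule $\tau$ satisfies
$$E_x[\alpha^\tau g_0(Z_\tau)]=g_0(x)-E_x\sum_{t<\tau}\alpha^tq(Z_t).\tag{6.2}$$
In particular $v\le g_0+\eta$. Taking $\tau=\tau_0(W\cup(S\setminus U))$ and using (6.1) and $\alpha^{t_1}\ge\frac14$, we also get
$$v(z)-g(z)\ge\frac\eta8-\frac\eta{16}=\frac\gamma{256H}.$$
It remains to show that $z\in B^k$.

(3) Let $U_k$ be the ball around $z$ of radius $\rho-\sum_{i\le k}R(\kappa(i)\wedge t_0)$. We prove $U_k\subseteq B^k$ by induction, the case $k=0$ being clear.

Given the inclusion for $k$, we have $h_k=g_0$ on $U_k$ and $h_k\le g_0+\eta$ everywhere. For $x\in U_{k+1}$ and $1\le l\le\kappa(k+1)$, equation (6.2) therefore gives
$$\Psi^lh_k(x)-g(x)\le\eta\,P_x(Z_l\notin U_k)-\sum_{t<l}\Psi^tq(x).$$
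If $l\le t_0$, the first term is at most $\eta/(16H)\le q(x)$ by (ii). If $l>t_0$, the sum is at least $\alpha^{t_0}\gamma/(4H)\ge\eta$, because $W$ meets $A_x$. In both cases the right side is non-positive, so $x\in B^{k+1}$. ∎

*Proof of Theorem 2.2(b).* Put $\ell=\log(2N)$ and fix any $z\in S$. With a small constant $c$, choose
$$t_0=\lfloor w^*\rfloor,\quad t_1=\lfloor cH\ell^{-1-d/2}\rfloor,\quad\rho=c\sqrt{t_1/\ell},\quad\gamma=\frac1{2n},\quad R(l)=C\sqrt{l\,\ell}.$$
If $\rho<1$, then $H\le C\ell^{2+d/2}$. Since $\Sigma_k\ge1$, the assertion is then vacuous for a large constant. So let $\rho\ge1$.

Condition (i) follows from (D2) and Lemma A.2. Condition (ii) follows from (4.1) and $H\le N^2$. The sum in Proposition 6.1 is at most $\rho$ whenever $\Sigma_k\le\sqrt H/(C\ell^{3/2+d/4})$.

If $d\le2$, then $\Sigma_k<\sqrt H$ forces $\kappa(i)\le t_0$ for all $i\le k$, and (iii) is not needed.

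If $d>2$, a union bound shows that the chain started at $x$ stays in $A_x$ up to time $t_0$ with probability at least $\frac12$. By Lemma A.2, $|A_x|>c_1(t_0/\ell)^{d/2}$, and $t_0^{d/2}\ge2^{-d/2}H$. This gives (iii) if $c$ is small enough. ∎

*Proof of Theorem 2.3(b).* We may assume that $H$ is large, since otherwise the assertion is vacuous for a large constant. Use the Euclidean metric and $z=0$. Choose
$$t_0=\lfloor w^*\rfloor,\quad t_1=\lfloor c'H/\log H\rfloor,\quad\rho=|\mu|t_1/2,\quad\gamma=\frac1{4n_0},\quad R(l)=Cl,$$
where $n_0\le CH^d$ is the number of states reachable within $t_0$ steps. Condition (i) follows from Chebyshev's inequality, and (ii) holds because the steps are bounded.

For (iii) it suffices to consider $A_0$. The walk stays in $A_0$ for $t_0$ steps with probability at least $\frac34$. Let $t_0/16\le s\le t_0/8$. By the inequalities of Markov and Chebyshev,
$$P_0\big(Y_s\in A_0,\ |Y_s-s\mu|\le C\sqrt{t_0}\big)\ge\tfrac12 .$$
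On the other hand, $P_0(Y_s=x)\le Ct_0^{-d/2}$ for every $x$. To see this, choose $d$ linearly independent steps and condition on the counts of all other steps. The event $Y_s=x$ then fixes $d$ independent Poisson variables with means of order $t_0$.

So $A_0$ has at least $ct_0^{d/2}$ points within distance $C\sqrt{t_0}$ of $s\mu$. Since $\mu\ne0$, at least $c\sqrt{t_0}$ of these balls can be chosen disjoint. Thus $|A_0|\ge ct_0^{(d+1)/2}\ge cH$, which gives (iii) for small $c'$. Proposition 6.1 now yields the assertion. ∎

## 7 Choice of the window

Iteration $i$ solves one linear system and applies $\Psi$ a total of $\kappa(i)$ times. Charge one unit for an application of $\Psi$ and $\sigma\in\mathbb N$ units for a linear system. Let $\operatorname{cost}(\kappa)$ be the supremum over $g$ of $\sum_{i\le k}(\sigma+\kappa(i))$, where $k\ge1$ is the first index with $\|e_k\|_\infty\le\varepsilon$.

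**Corollary 7.1.** *In the setting of Theorem 2.2(b), let $0<\varepsilon<1/(512nH)$. Up to factors $C\log^C(NH/\varepsilon)$, the constant window $w$ has cost*
$$(\sigma+w)\sqrt{H/(w\wedge w^*)},$$
*and the least cost over all window functions is $\sigma\sqrt{H/(\sigma\wedge w^*)}$. The latter is attained, up to such a factor, by the constant window $\lceil\sigma\wedge w^*\rceil$.*

*Proof.* The formula for constant windows follows from the two parts of Theorem 2.2. Inserting $w=\lceil\sigma\wedge w^*\rceil\le\sigma$ gives the upper bound on the least cost. For the lower bound, sum the inequality
$$\sigma+\kappa(i)\ge\frac\sigma{\sqrt{\sigma\wedge w^*}}\sqrt{\kappa(i)\wedge w^*}$$
over $i\le k$ and apply Theorem 2.2(b). ∎

So one should spend about as much on looking ahead as on solving the linear system, unless the critical window is reached first. The gain over window one is then $\sqrt{\sigma\wedge w^*}$, up to logarithmic factors. Varying the window improves on this by logarithmic factors at most.

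**Example 7.2.** Take the simple walk on $\{0,\dots,N\}^2$ with $H=N^2$ and $\sigma=N$, the relative cost of a sparse direct solver. Up to logarithmic factors, the windows $1$, $N$ and $N^2$ have costs $N^2$, $N^{3/2}$ and $N^2$. This agrees qualitatively with the experiment of Christensen, Irle and Lemburg (2021), where an intermediate window gave the best balance.

## Appendix A. Some lemmata

**Lemma A.1.** *For a diffusive chain and $\rho\ge1$, the function $\omega(x)=\max_{y\in U(x,\rho)}|u(x)-u(y)|$ satisfies*
$$\|\omega\|\le C\log(2\rho)\,\rho^{\bar d/2}\,\mathcal E_0(u)^{1/2}.$$

*Proof.* We use the usual chaining of averages. Replacing $\rho$ by the least power of two that is at least $\rho\wedge N$, we may assume that $\rho<2N$ is a power of two. Let $\bar u(y,s)$ be the mean of $u$ over $U(y,s)$, so that $\bar u(y,\frac12)=u(y)$. For $s=1,2,4,\dots,\rho$ put
$$D_s(x)=\sum_{a\in U(x,2\rho)}\ \sum_{a'\in U(a,3s)}(u(a)-u(a'))^2 .$$

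Let $y\in U(x,\rho)$. By (D2), the difference $\bar u(y,s)-\bar u(y,s/2)$ is the mean of $u(a)-u(a')$ over at least $cs^{2d}$ of the pairs occurring in $D_s(x)$. Its modulus is therefore at most $Cs^{-d}D_s(x)^{1/2}$. The same holds for $\bar u(x,\rho)-\bar u(y,\rho)$ with $s=\rho$. Telescoping at $x$ and at $y$ gives
$$\omega\le C\sum_ss^{-d}D_s^{1/2}.$$

By (D2) and (D3), $\sum_xD_s(x)\le C\rho^ds^{d+2}\mathcal E_0(u)$. Hence $\|\omega\|\le C\sum_s\rho^{d/2}s^{1-d/2}\mathcal E_0(u)^{1/2}$. Each coefficient $\rho^{d/2}s^{1-d/2}$ is at most $\rho^{\bar d/2}$. ∎

**Lemma A.2.** *For a diffusive chain there is $c_1=c_1(d,\Gamma)>0$ with the following property. If $1\le t\le N^2$ is an integer and $|A|\le c_1(t/\log(2N))^{d/2}$, then $P_x(Z_0,\dots,Z_t\in A)\le\frac14$ for all $x$.*

*Proof.* Put $\rho=(t/(C_1\log(2N)))^{1/2}\le N$ with $C_1$ large, and choose $c_1$ so that $|A|\le\rho^d/(2\Gamma)$. If $\rho<1$, then $A$ is empty. Otherwise every ball of radius $\rho$ has at least $\rho^d/(2\Gamma)$ points outside $A$. For $u$ supported in $A$, (D3) therefore gives
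$$\sum_x\pi(x)u(x)^2\le2\Gamma^3\rho^2\mathcal E_0(u).$$
The restriction of $\Pi$ to $A$ is non-negative and self-adjoint in $\ell^2(\pi)$. Its norm is thus its largest eigenvalue, which is at most $1-1/(2\Gamma^3\rho^2)$. The probability in question is at most $\sqrt{\Gamma n}\exp(-t/(2\Gamma^3\rho^2))$, and this is at most $\frac14$ for large $C_1$. ∎

**Lemma A.3.** *In the setting of Section 5, for every $F\subseteq\mathbb Z^d$, $z\in\mathbb Z^d$ and $t\ge1$,*
$$E_z\sum_{j<\tau_0(F)}\alpha^j1_{F+V_t}(Z_j)\le Cb^{3d+2}t^{(d+1)/2}.$$

*Proof.* Put $T=C_0b^4t$ with $C_0$ large. The left side is at most $H$, so we may assume $T\le H$. Write $p_s(x)=P_0(Y_s=x)$.

(1) We first show that, for $T'\ge T/2$ and $x,y\in\mathbb Z^d$ with $|y|\le2b\sqrt t$,
$$p_{T'}(x)\le3p_{T'}(x+y)+\delta.\tag{A.1}$$
We have $Y_{T'}=\sum_aM_aa$, where $a$ runs over the possible steps and the $M_a$ are independent Poisson variables with means $\lambda_a=T'\Pi_{0,a}$. Since the steps generate $\mathbb Z^d$, we can write $y=\sum_ak_aa$ with integers $|k_a|\le Cb\sqrt t$.

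Except with probability $\delta$, the vector $(M_a)$ takes a value $(j_a)$ with all $|j_a-\lambda_a|\le b\sqrt{T'}$. For such a value and large $C_0$, every integer between $j_a$ and $j_a+k_a$ is within $2b\sqrt{T'}\le\lambda_a/2$ of $\lambda_a$. The Poisson weights at $j$ and $j-1$ have ratio $\lambda_a/j$. So the logarithms of the probabilities of $(j_a)$ and $(j_a+k_a)$ differ by at most $Cb^2\sqrt{t/T'}\le1$. Summing over these values with $\sum_aj_aa=x$ proves (A.1).

(2) Next, if $|s|\le t$ and $|y-s\mu|\le b\sqrt t$, then
$$p_T(x)\le6p_{T+s}(x+y)+2\delta.\tag{A.2}$$
For $s\ge0$, write $p_{T+s}(x+y)=E_0\,p_T(x+y-Y_s)$. By (5.1), $|y-Y_s|\le2b\sqrt t$ with probability at least $\frac12$. So (A.1) bounds this expectation below by $(p_T(x)-\delta)/6$.

For $s<0$, write $p_T(x)=E_0\,p_{T+s}(x-Y_{|s|})$. Here $|y+Y_{|s|}|\le2b\sqrt t$ except with probability $\delta$. So (A.1) bounds this expectation above by $3p_{T+s}(x+y)+2\delta$.

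(3) Let $\zeta$ be the entrance time of $Y$ into $F$, and put $\beta=1/\alpha-1\ge1/H$. Conditioning on the number of jumps shows that the quantity to be bounded equals
$$\alpha^{-1}\sum_{x\in F+V_t}\int_0^\infty\exp(-\beta r)\,P_z(Y_r=x,\ r<\zeta)\,dr .$$
States not reachable from $z$ within $H^2$ steps contribute at most $\sum_{j>H^2}\alpha^j\le1$. Times $r\le T$ contribute at most $2T$ in total.

Fix one of the remaining states $x$, of which there are at most $CH^{2d}$. Choose $y\in F$ and $|s|\le t$ with $|y-x-s\mu|\le b\sqrt t$. For $r>T$, the Markov property at time $r-T$ and (A.2) give
$$P_z(Y_r=x,\ r<\zeta)\le6P_z(Y_{r+s}=y,\ r-T<\zeta)+2\delta .$$
On the event on the right, $\zeta\le r+s<\zeta+2T$. By the strong Markov property at $\zeta$, the integral over $r>T$ is thus at most
$$6E_z\Big[\int_0^{2T}p_r(y-Y_\zeta)\,dr;\ \zeta<\infty\Big]+2H\delta .$$

The inner integral is at most $\int_0^\infty p_r(0)\,dr$, which is finite because $\mu\ne0$. By (5.1), it is at most $2T\delta$ unless $y-Y_\zeta\in V_{2T}$, and in that case $x-Y_\zeta\in V_{8T}$. So the last display is at most
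$$CP_z(\zeta<\infty,\ x-Y_\zeta\in V_{8T})+14H\delta .$$
Summing over $x$ gives at most $C|V_{8T}|+CH^{2d+1}\delta\le Cb^{3d+2}t^{(d+1)/2}$. ∎
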